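# Transferring Bandit Guarantees to Monte-Carlo Tree Search in Finite Acyclic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte-Carlo Tree Search (MCTS) runs a bandit algorithm at each node of a game. Bandit algorithms are designed and tuned for i.i.d. rewards, whereas the rewards of a node come from a subtree which is still learning. We show that i.i.d. guarantees can nevertheless be carried over by a change of measure, with the bandit algorithm treated as a black box. The setting is a finite acyclic two-player game with random nodes and transpositions. Each simulation ends with a coin flip whose bias is bounded away from 0 and 1; a one-line modification enforces this in any game. We prove the following:

- If, on i.i.d. rewards, the conditional probabilities of playing a suboptimal move are almost surely square-summable, then *every* almost sure property of the bandit algorithm holds at every node visited infinitely often. In particular, MCTS is consistent.
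- The exponent 2 is exact. Moreover, some bandit algorithms attain the Lai–Robbins bound and yet make MCTS inconsistent at depth 2.
- High-probability bounds on the squared gaps of the moves played give $t^{-1/2}$ rates for MCTS after $t$ simulations, provided that the confidence parameter grows geometrically with the height of the node. For general-purpose bandit algorithms, our growth factor has the optimal order in the branching factor.
- As an application, when the budget is known, a guard placed around an arbitrary score finds an $\varepsilon$-optimal move with high probability in $O(b)^{d+2}/\varepsilon^2$ simulations, up to logarithms, for branching factor $b$ and depth $d$.

## 1 Introduction: bandits vs trees in MCTS

Berthier, Doghmen and Teytaud [2] observed that the many models and optimal algorithms of bandit theory gave them no rate for MCTS. They also asked where the frontier lies between consistent and inconsistent implementations, when the selection rule comes from automatic tuning or genetic programming. Their sufficient conditions describe how the rule behaves inside the tree. One would rather check a condition on an ordinary bandit problem, where the rule can be analyzed alone.

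The obstacle is that the rewards seen by a node are neither independent nor stationary. The usual response is to redo the analysis of one algorithm for drifting rewards. Kocsis and Szepesvári [14] did so for UCT. Shah, Xie and Xu [20] pointed out a gap in that proof and analyzed a polynomial bonus instead; see also [5] for random transitions. Black-box results are known for rules with *adversarial* regret guarantees [18, 15], which UCB-type rules lack. Stationarity can also be obtained by restarting a whole subsearch for each sample [3], at the price of giving up the incremental tree.

Any general result has to account for the super-exponential lower bounds on UCT [4, 19]. Coquelin and Munos [4] avoid them in one-player trees with a bonus that grows exponentially with the height, and we borrow this idea. Algorithms that use minimax backups have a sample complexity nearly linear in the number of leaves [21, 13]. We do not improve on these. Our subject is ordinary MCTS, in which all nodes of a simulation receive the same result.

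To our knowledge, no reduction from such MCTS algorithms to arbitrary i.i.d. bandit algorithms was known. The one given here has two properties:

- It uses only what the bandit algorithm guarantees on i.i.d. rewards. The algorithm may be randomized, history-dependent or machine-generated.
- It preserves the benefits of tuning. Sharp almost sure constants carry over, and so does frugality, *i.e.* the property of trying few moves.

The reduction rests on the following observation. If a subtree wins with probability $V+\xi_k$ at its $k$-th visit instead of $V$, the number of wins drifts by $\sum\xi_k$. But the log-likelihood ratio with respect to a stationary coin is governed by $\sum\xi_k^2$, which can be finite even when the drift is not. This is the criterion of Kakutani [12], extended to dependent sequences in [11]. We show that it propagates from the leaves to the root. Section 2 proves the transfer, section 3 applies it, and section 4 shows its limits.

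Throughout, $\#E$ is the number of elements of $E$, and $\mathrm{kl}(p,q)$ is the Kullback–Leibler divergence between Bernoulli laws.

## 2 Model and theory

A game is a finite directed acyclic graph with a root. Its nodes are of three kinds:

- decision nodes, which belong to the max player or to the min player (the root is a max node);
- random nodes, which carry a distribution on their sons;
- terminal nodes $s$, which carry $Reward(s)\in[0,1]$.

We write $D(s)$ for the set of sons of $s$ and $h(s)$ for the length of the longest path from $s$ to a terminal node. We put $d=h(root)$ and $b=\max_s\#D(s)$, and $M$ is the number of edges.

Let $\mathcal F_t$ record all the random numbers drawn in the first $t$ simulations. A *selection rule* at a decision node $s$ provides an $\mathcal F_{t-1}$-measurable distribution $\pi_t(s,\cdot)$ on $D(s)$. At a random node, $\pi_t(s,\cdot)$ is the given distribution. We study Algorithm 1.

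```
Input: a game, selection rules, and η in (0, 1/2).
for t = 1, 2, ... do
    s ← root
    while s is not terminal do
        s ← a son drawn from π_t(s, .), with a fresh random number
    z_t ← 1 with probability η + (1 − 2η) Reward(s), and 0 otherwise
    report z_t to the decision nodes of this simulation
Output: the decision, i.e. a most simulated move at the root.
```

**Algorithm 1:** MCTS with coin-flip results. Drawing $z_t$ is the Bernoulli trick of [1], with the bias kept away from 0 and 1.

Let $V(s)\in[\eta,1-\eta]$ be the Bellman value for the terminal values $\eta+(1-2\eta)Reward$. This affine change does not alter the optimal moves. If the terminal nodes are already coins with biases in $[\eta,1-\eta]$, Algorithm 1 is unmodified MCTS. We put $\sigma^2=\eta(1-\eta)$. The *gap* of a move is $\Delta(s,c)=|V(s)-V(c)|$.

A *module* is a selection rule that uses only the history of its own node. At the $k$-th visit of $s$, it draws $u_k$ uniformly in $[0,1]$, plays a son
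$$c_k=f_k(u_1,x_1,\dots,u_{k-1},x_{k-1},u_k),$$
and observes the result $x_k$ of that simulation. The measurable maps $f_k$ are arbitrary and may depend on $s$. Thus every bandit algorithm is a module. So is every score built from the win and visit counts of the moves at $s$ and from fixed side information. With a module we associate:

- its *history* $H=(u_k,x_k)_{k\ge1}$;
- the law $Q_s$ of $H$ in the *stationary bandit*, where $x_k$ is a fresh Bernoulli variable of mean $V(c_k)$;
- the probability $q_k$, over $u_k$ and given the earlier history, that $\Delta(s,c_k)>0$.

**Theorem 1 (Transfer of almost sure properties).** *Assume that each decision node $s$ runs a module such that*
$$\sum_{k\ge1}q_k^2<\infty\qquad Q_s\text{-almost surely.}\tag{1}$$
*Then the following hold in Algorithm 1 for each decision node $s$.*

*(i) Let $E$ be a set of histories with $Q_s(E)=1$. Almost surely, if $s$ is visited infinitely often, then its history belongs to $E$.*

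*(ii) Let $E$ be a set of binary sequences which has probability 1 for i.i.d. coins of mean $V(s)$. Almost surely, if $s$ is visited infinitely often, then $(x_k)\in E$.*

*In particular, almost surely, the decision is optimal for all large $t$.*

**Remark 1:** Eq. 1 concerns a stationary bandit only. At the root, (i) says that the law of the history is absolutely continuous with respect to the bandit law.

**Remark 2:** A deterministic module has $q_k\in\{0,1\}$. It satisfies Eq. 1 only if it makes finitely many errors, so UCB does not. Section 3 shows that a random delay repairs this.

For rates, fix a budget $T\le\infty$, a risk $\delta\in(0,1)$, a number $a\ge1$ and an integer $m\ge1$. For a growth factor $\kappa$, put
$$L_h=\kappa^h\ell,\qquad\text{where }\ell\ge\ln(3M/\delta).$$
A sequence of moves at $s$ is *good* if it contains at most $m$ distinct sons and
$$\sum_k\Delta(s,c_k)^2\le aL_{h(s)}.\tag{2}$$

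**Theorem 2 (Transfer of rates).** *Assume that random nodes have at most $m$ sons, and that one of the following holds.*

*(A) We have $\kappa\ge9am/\sigma^2$. Each decision node $s$ runs a module whose first $T$ moves are good with $Q_s$-probability at least $1-\exp(-L_{h(s)})$.*

*(B) We have $\kappa\ge\max(9a/\sigma^2,16m)$. For each decision node $s$ and each $c\in D(s)$, there is a set $E(s,c)$ of binary sequences, of probability at least $1-\exp(-L_{h(s)})$ for i.i.d. coins of mean $V(c)$. The selection rule at $s$, which need not be a module, makes a good sequence of moves in the first $T$ simulations whenever, for every $c$, their results on the edge $(s,c)$ form a prefix of an element of $E(s,c)$.*

*Then, with probability at least $1-\delta$, the first $T$ simulations are good at all decision nodes. On this event they visit at most $1+m+\dots+m^d$ nodes, and for every $t\le T$ the decision after $t$ simulations has gap at most*
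$$\sqrt{am\,\kappa^d\ell/t}.\tag{3}$$

**Remark 3:** Eq. 2 is the usual form of a bandit guarantee. If each move is played $O(L/\Delta^2)$ times with probability $1-e^{-L}$, then $a=O(b)$ and $m=b$. Case (A) then needs $\kappa=O(b^2)$. Case (B), where the analysis proceeds arm by arm, needs $\kappa=O(b)$. Better tuning lowers $a$ and $m$. No gap inside the game appears in Eq. 3.

**Remark 4:** The proofs allow $V(s)$ to be any number in $[\eta,1-\eta]$ at a decision node. A fixed playout policy or value network used during the first visits of $s$ is therefore covered: treat it as an extra terminal son, ignored in the definition of $V(s)$.

**Proof of the Theorems:**

We first prove two lemmas. Both use Ville's inequality: a nonnegative supermartingale started at 1 ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.

**Lemma 1 (Change of measure).** *Let $(\mathcal G_k)$ be a filtration, with $u_k$ measurable for $\mathcal G_k$ and $x_k\in\{0,1\}$ measurable for $\mathcal G_{k+1}$. Assume that each $u_k$ is uniform and that $u_{k+1}$ is independent of $(\mathcal G_k,x_k)$. Put $p_k=P(x_k=1\mid\mathcal G_k)$. Let $v_k\in[\eta,1-\eta]$ be a function of $(u_1,x_1,\dots,u_k)$, and let $Q$ be the law of $H=(u_k,x_k)_k$ when $x_k$ is drawn with mean $v_k$ instead. Then, for every measurable $E$ and all $B,\ell\ge0$,*
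$$P\Big(H\in E,\ \sum_k(p_k-v_k)^2\le B\Big)\le e^{B/\sigma^2+\ell}\,Q(E)+e^{-\ell}.\tag{4}$$
*If $v_k$ is constant, the $u_k$ may be omitted.*

**Proof of Lemma 1:** Write $p[1]=p$ and $p[0]=1-p$. Let $Z_n=\prod_{k\le n}p_k[x_k]/v_k[x_k]$, which is almost surely positive. We have
$$\mathbb E\left(\frac{p_k[x_k]}{v_k[x_k]}\,\Big|\,\mathcal G_k\right)=1+\frac{(p_k-v_k)^2}{v_k(1-v_k)}\le\exp\frac{(p_k-v_k)^2}{\sigma^2}.$$
Hence $Z_n\exp(-\sum_{k\le n}(p_k-v_k)^2/\sigma^2)$ is a supermartingale. Outside an event of probability $e^{-\ell}$, the bound $\sum_k(p_k-v_k)^2\le B$ therefore implies $\sup_nZ_n\le A$, where $A=e^{B/\sigma^2+\ell}$.

Let $H_n$ denote the first $n$ rounds. For every $g\ge0$,
$$\mathbb E\big(g(H_n)/Z_n\big)\le\mathbb E_Q\,g(H_n).$$
Indeed, conditioning on $\mathcal G_n$ bounds the left side by the expectation of $\sum_x g(H_{n-1},u_n,x)\,v_n[x]/Z_{n-1}$. We integrate out $u_n$, which is independent of $(H_{n-1},Z_{n-1})$, and conclude by induction.

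Consequently $P(H\in E,\ \sup_nZ_n\le A)\le A\,Q(E)$ when $E$ depends on finitely many rounds. Both sides are finite measures in $E$, so the monotone class theorem extends the inequality to all $E$. □

Fix $T\le\infty$. Let $\sum^s$ denote a sum over the simulations $t\le T$ that pass through $s$, and let $c(t)$ be the son of $s$ taken in simulation $t$.

**Lemma 2.** *Let $y_t(c)\in[0,1]$ be $\mathcal F_{t-1}$-measurable for each $c\in D(s)$. With probability at least $1-e^{-\ell}$,*
$$\sum\nolimits^s\sum_c\pi_t(s,c)\,y_t(c)\le2\sum\nolimits^sy_t(c(t))+2\ell.\tag{5}$$

**Proof of Lemma 2:** Let $\bar y_t=\sum_c\pi_t(s,c)y_t(c)$. We have $e^{-y}\le1-y/2$ on $[0,1]$. So, given $\mathcal F_{t-1}$ and given that simulation $t$ reaches $s$, the expectation of $\exp(\bar y_t/2-y_t(c(t)))$ is at most 1. The product of these factors is a supermartingale, and Ville's inequality applies. □

**The bias of a node.** Define $\mu_t(s)=V(s)$ at terminal nodes, and $\mu_t(s)=\sum_c\pi_t(s,c)\mu_t(c)$ elsewhere. This is the probability that $z_t=1$, given everything that has happened when simulation $t$ reaches $s$. Put
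$$\xi_t(s)=\mu_t(s)-V(s),\qquad S(s)=\sum\nolimits^s\xi_t(s)^2,\qquad I(s)=\sum\nolimits^s\xi_t(c(t))^2.$$
Thus $I(s)$ measures the bias that $s$ receives, and $S(s)$ the bias that it passes on. Terminal nodes have $S=0$. A simulation that uses the edge $(s,c)$ passes through $c$, so
$$I(s)\le\sum_{c\text{ tried from }s}S(c).\tag{6}$$
At a random node, $\xi_t(s)=\sum_c\pi_t(s,c)\xi_t(c)$. Jensen's inequality and Lemma 2 give
$$S(s)\le2I(s)+2\ell\quad\text{with probability at least }1-e^{-\ell}.\tag{7}$$

**Completed histories.** If a decision node $s$ has only finitely many visits among the first $T$ simulations, we continue its history in the stationary bandit, with independent auxiliary randomness. Let $\mathcal G_k$ contain everything drawn up to and including $u_k$; when there is no $k$-th visit, this includes the whole search.

Lemma 1 applies to the completed history, with $v_k=V(c_k)$ and $Q=Q_s$. We have $p_k=\mu_t(c_k)$ in a round that belongs to simulation $t$, and $p_k=v_k$ in an auxiliary round. Therefore
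$$\sum_k(p_k-v_k)^2=I(s).\tag{8}$$

In the same way, we complete the sequence of results through a node $c$, or through an edge leading to $c$, with independent coins of mean $V(c)$. Here $\mathcal G_k$ is the information available on arrival at $c$. Lemma 1 applies with $v_k=V(c)$, and
$$\sum_k(p_k-v_k)^2\le S(c).\tag{9}$$

**Proof of Theorem 1:** Take $T=\infty$. We show by induction on the height that $S(s)<\infty$ almost surely. Suppose that this holds for the sons of $s$. Then $I(s)<\infty$ almost surely by Eq. 6. If $s$ is a random node, we conclude by letting $\ell\to\infty$ in Eq. 7.

Let $s$ be a decision node, and let $Q_s(E)=1$. By Eqs. 4 and 8, the completed history satisfies
$$P(H\notin E,\ I(s)\le B)\le e^{-\ell}.$$
Letting $\ell\to\infty$ and then $B\to\infty$ proves (i). In particular, Eq. 1 holds for the actual history of $s$.

If simulation $t$ is the $k$-th visit of $s$, then
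$$\xi_t(s)=\sum_c\pi_t(s,c)\xi_t(c)+\sum_c\pi_t(s,c)\big(V(c)-V(s)\big),$$
and the last sum has absolute value at most $q_k$. Hence
$$S(s)\le2\sum\nolimits^s\sum_c\pi_t(s,c)\xi_t(c)^2+2\sum_kq_k^2.$$
The first term is almost surely finite by Lemma 2, because $I(s)<\infty$. The second is finite by Eq. 1. This completes the induction.

Statement (ii) follows from Eqs. 4 and 9 exactly as (i) did. Finally, $q_k\to0$ at the root. By the martingale law of large numbers, suboptimal moves receive $o(t)$ simulations there, whereas the decision receives at least $t/b$. □

**Proof of Theorem 2:** Since $\sigma^2\le1/4$, we have $\kappa\ge16m$ in both cases. Call a node $s$ *sound* if $S(s)\le8aL_{h(s)}$ and, when $s$ is a decision node, its moves are good. Terminal nodes are sound. We will show that every other node satisfies
$$P(\text{all sons of }s\text{ are sound and }s\text{ is not})\le3\,\#D(s)\,e^{-\ell}.\tag{10}$$

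**Proof of Eq. 10:** Put $h=h(s)$, and let $\Omega$ be the event that all sons of $s$ are sound. On $\Omega$, each son has $S(c)\le8aL_{h-1}$. We first bound the probability that $\Omega$ holds and the moves at a decision node $s$ are not good.

In case (A), we switch to the auxiliary bandit as soon as the module selects an $(m+1)$-th distinct son, before that round's result is drawn. This time is determined by $\mathcal G_k$, so Lemma 1 still applies. If the actual moves are not good, neither are the first $T$ moves of this completed history.

Only $m$ sons contribute actual results, so $\sum_k(p_k-v_k)^2\le8amL_{h-1}$ on $\Omega$. By Eq. 4, the probability in question is at most
$$\exp\big(8amL_{h-1}/\sigma^2+\ell-L_h\big)+e^{-\ell}\le2e^{-\ell}.$$
Here we used $L_h\ge9amL_{h-1}/\sigma^2$ and $amL_{h-1}/\sigma^2\ge4\ell$.

In case (B), we apply Eqs. 4 and 9 to each edge $(s,c)$, with $B=8aL_{h-1}$. By the same computation, the probability that $\Omega$ holds and the completed sequence lies outside $E(s,c)$ is at most $2e^{-\ell}$. The total is at most $2\,\#D(s)\,e^{-\ell}$.

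Now suppose that $\Omega$ holds and that the moves at $s$ are good. Then $I(s)\le8amL_{h-1}$ by Eq. 6. Take
$$y_t(c)=(\mu_t(c)-V(s))^2\le2\xi_t(c)^2+2\Delta(s,c)^2.$$
Jensen's inequality gives $\xi_t(s)^2\le\sum_c\pi_t(s,c)y_t(c)$. Outside the exceptional event of Lemma 2, we obtain
$$S(s)\le4I(s)+4aL_h+2\ell\le32amL_{h-1}+4aL_h+2\ell\le8aL_h.$$
A random node has at most $m$ sons, so Eqs. 6 and 7 give the same bound. This proves Eq. 10. □

If some node is not sound, then a lowest such node has only sound sons. By Eq. 10, this has probability at most $3Me^{-\ell}\le\delta$. When all nodes are sound, at most $m$ sons are tried from each node, which bounds the number of visited nodes. The decision $c$ after $t$ simulations has been played at least $t/m$ times, so Eq. 2 gives $(t/m)\Delta(root,c)^2\le aL_d$. This is Eq. 3. □

## 3 Remarks and examples

We describe max nodes; at min nodes, wins and losses are exchanged.

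**Thompson sampling.** This module draws a $\mathrm{Beta}(w+1,n-w+1)$ variable for each move with $w$ wins in $n$ plays, and plays the move with the largest draw. In Algorithm 1 it is consistent on every game. Moreover, almost surely, at each node $s$ visited infinitely often, a suboptimal son $c$ receives
$$(1+o(1))\,\frac{\ln k}{\mathrm{kl}(V(c),V(s))}\tag{11}$$
of the first $k$ visits. This is the Lai–Robbins constant [16].

By Theorem 1, it suffices to check Eqs. 1 and 11 under $Q_s$. Such strong laws are familiar for bandits (see [9] for Gaussian rewards), and we include the argument. If $w/n\to v$, the Beta variable lies beyond a level $y\in(0,1)\setminus\{v\}$ with probability $\exp(-n(\mathrm{kl}(v,y)+o(1)))$.

Suppose that a move is played finitely often. Its draw then exceeds $1-\eta/2$ with a fixed positive probability, while all other draws stay below this level with probability bounded away from 0. This contradicts the conditional Borel–Cantelli lemma. So all posteriors concentrate and $q_k\to0$. For large $k$, some optimal move then has at least $k/(2b)$ plays.

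Put $K=\mathrm{kl}(V(c),V(s))$, fix $\gamma\in(0,K)$, and let $n$ be the count of $c$ at round $k$. Compare the draws with levels slightly above and slightly below $V(s)$. For large $k$ and some $\gamma'>0$, the probability of playing $c$ lies between
$$\tfrac12e^{-(K+\gamma)n}\qquad\text{and}\qquad e^{-(K-\gamma)n}+e^{-\gamma'k}.$$
The count $n$ is asymptotic to the sum of these probabilities over the past rounds. The lower bound thus gives $n\ge(k/4)e^{-(K+\gamma)n}$ for large $k$. As $\gamma$ is arbitrary, $n\ge(1-o(1))(\ln k)/K$.

The upper bound now gives $q_k\le k^{-1+o(1)}$, which proves Eq. 1. It also shows that the plays of $c$ made while $n\ge(1+\gamma)(\ln k)/(K-\gamma)$ have summable probabilities. They are finitely many, which proves Eq. 11.

**Consistency on bandits is enough after a random delay.** Take any module. Its *favourite* is the move that it has played most, with ties broken in a fixed order. Wrap it as in Algorithm 2.

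```
At the k-th visit of the node:
    if no request is pending, ask the module for its next move
    if the requested move is the favourite, grant the request
    else grant it with probability k^(−2/3)
    if it is granted, play it and report the result to the module
    else play the favourite, report nothing, keep the request pending
```

**Algorithm 2:** A random delay. The module itself is left untouched.

*With this delay at all decision nodes, the favourite at the root is almost surely eventually optimal in every game if and only if the original module has this property on every Bernoulli bandit with means in $[\eta,1-\eta]$.*

Indeed, every request is eventually granted, because $\sum k^{-2/3}=\infty$. On a stationary bandit, the reported history therefore has the original law. This proves "only if", since games of depth 1 are bandits. Conversely, once the favourite stays optimal, the wrapped module has $q_k\le k^{-2/3}$. So Theorem 1 applies, and the reported history inherits every almost sure property of the original module.

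The delay is asymptotically free if the module makes $O(k^\alpha)$ non-favourite requests in $k$ rounds, with $\alpha<1/3$. By Borel–Cantelli, the waits that start by visit $k$ last $O(k^{2/3}\ln k)$ visits each. Hence only $o(k)$ results go unreported.

**Rates for an arbitrary score.** Let the score depend on all past simulations, as RAVE values or a network trained online would. Take $T<\infty$ and $\ell=\ln(3MT/\delta)$, and put $L=L_{h(s)}$. For a move $c$ with $n$ plays and mean result $\bar x(c)$, let $r(c)=\sqrt{L/n}$, with $r(c)=\infty$ if $n=0$. Play the best-scoring move among those that satisfy
$$\bar x(c)+3r(c)\ \ge\ \min\Big(1-\eta,\ \max_{c'}\big(\bar x(c')+r(c')\big)\Big).\tag{12}$$
A maximizer of $\bar x+r$ always qualifies. So does every move with $n\le9L$, which means that the guard never overrules the score in short searches.

Let $E(s,c)$ be the set of sequences whose first $n$ terms have a mean within $\sqrt{L/n}$ of $V(c)$, for all $n\le T$. By Hoeffding's inequality, its complement has probability at most $2Te^{-2L}\le e^{-L}$. On these sets, the right side of Eq. 12 is at least $V(s)$. An allowed move then has $\Delta(s,c)\le4r(c)$, so its final count satisfies $n\Delta(s,c)^2\le16L+1\le17L$.

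Thus case (B) holds with $a=17b$ and $m=b$. With $\eta=1/4$ and $\kappa=816b$, the decision has gap at most $\varepsilon$ with probability $1-\delta$ as soon as
$$T\ge17\,b^2\,(816\,b)^d\,\ell/\varepsilon^2,\tag{13}$$
whatever the score. Gaps in the original rewards are twice as large. On a complete $b$-ary tree with $N$ leaves and $b\ge2$, the factor $(816b)^d=N^{1+\ln816/\ln b}$ is polynomial in $N$.

**Saving memory with pattern features.** Structured bandit models can be used as well. Consider a game without random nodes in which, at each node, the values of the sons are linear in $p$ known features. Take $3\le T<\infty$ and $\ell=\ln(3MT/\delta)$. Run phased elimination [17, Chapter 22] with failure probability $e^{-L}$, where $L=L_{h(s)}$.

By the analysis given there, phase $j$ uses at most $p(p+1)/2$ distinct moves and $O(4^jpL+p^2)$ rounds. With probability $1-e^{-L}$, the moves of each phase $j$ have gap $O(2^{-j})$. Only $O(\ln T)$ phases start within $T$ rounds.

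Case (A) therefore holds with $a,m=O(p^2\ln T)$. With probability $1-\delta$, the search visits $O(p^2\ln T)^d$ nodes, and Eq. 3 depends on $b$ only through the logarithm $\ell$.

**Transpositions are not harmless.** It is suggested in [2] that the analysis for trees extends to acyclic graphs. For deterministic rules, the convergence of empirical values does not.

Let the root have two sons $c_1,c_2$, both with the same single son $v$. Let $v$ be a max node with two terminal sons, of values $3/4$ and $1/4$. If the root and $v$ run UCB with the same fixed tie-breaking, they have identical histories. The root then plays $c_2$ exactly when $v$ plays its bad move, and this happens infinitely often.

The empirical value of $c_2$ tends to $1/4$, although $V(c_2)=3/4$. Under this tie-breaking, the example also conflicts with the convergence of all action values stated in [6, Theorem 1]. Our Theorem 1 excludes such synchronization under Eq. 1.

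**Inconsistency of the threshold rule.** Algorithm 2 of [2] plays uniformly at a max node whose empirical value is below $0.3$. Take four terminal sons with rewards $1,0,0,0$, no added noise, no prior counts, and a score whose first choice loses.

Uniform play has mean $1/4$. With positive probability, the empirical value therefore stays below $0.3$ forever and the play stays uniform. Under uniform play, the difference between the counts of the winning son and of a losing son is a recurrent random walk. The decision is then wrong infinitely often. The theorem of [2] is not contradicted, because its first condition fails here.

## 4 Counter-examples

In this section $\eta=1/4$, so losses, draws and wins have values $1/4$, $1/2$ and $3/4$. The modules below are built on purpose. They show what cannot be deduced from bandit guarantees alone. Related negative results concern misspecified rewards [8] and adversarial modules in simultaneous-move games [15].

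**Theorem 3 (Limits of the transfer).**

*(i) Let $\varepsilon_k\in(0,1]$ tend to 0, with $\sum\varepsilon_k^2=\infty$. There is a module which, on every Bernoulli bandit, almost surely has $q_k\le\varepsilon_k$ for all large $k$, and whose decision on some tree of depth 2 is almost surely wrong for all large $t$.*

*(ii) There is a deterministic module which attains the Lai–Robbins bound in expectation on every Bernoulli bandit with means in $(0,1)$, and whose decision on some tree of depth 2 is almost surely wrong for all large $t$.*

*(iii) Suppose that modules on a game $G$ of value $V>1/4$ produce results whose average tends to $V$ almost surely, but whose law is not absolutely continuous with respect to i.i.d. coins of mean $V$. Add a max root whose sons are $G$ and a terminal node of value $1/4$. There is a module satisfying Eq. 1 on every Bernoulli bandit whose decision at this root is, with positive probability, wrong for all large $t$.*

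**Remark 5:** By Theorems 1 and 3(i), an eventual bound $q_k\le\varepsilon_k$ on all bandits, with $\varepsilon_k\to0$, guarantees consistency on all games *if and only if* $\sum\varepsilon_k^2<\infty$. Part (iii) shows that absolute continuity is necessary for a subgame to be safe under every such module.

**Proof of (i):** Flag a move with results $x_1,\dots,x_n$ and mean $\bar x_n$ if
$$|\bar x_n-\tfrac34|\le n^{-1/3}+\frac1n\sum_{j\le n}\varepsilon_j\qquad\text{and}\qquad\sum_{j\le n}\varepsilon_j(\tfrac34-x_j)\ge\frac18\sum_{j\le n}\varepsilon_j^2.\tag{14}$$
At round $k$, play uniformly with probability $\varepsilon_k$. Otherwise play an unflagged move of highest mean. Untried moves have mean 0, and if all moves are flagged, play the first.

Since $\sum\varepsilon_k=\infty$, each move is played infinitely often. On a bandit, a move of mean different from $3/4$ eventually fails the first test. A move of mean $3/4$ eventually fails the second, since its left side is $o(\sum_{j\le n}\varepsilon_j^2)$ by the martingale strong law. Hence $q_k\le\varepsilon_k$ for large $k$.

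Now let the root have a terminal son of value $1/2$ and a max son $s$, whose sons are terminal with values $3/4$ and $1/4$. The node $s$ faces a stationary bandit, so for large $j$ its $j$-th result has conditional mean $3/4-\varepsilon_j/4$.

The first test in Eq. 14 eventually holds, because the martingale part of $\bar x_n$ is $o(n^{-1/3})$. The second eventually holds too, because its left side is $(1/4+o(1))\sum_{j\le n}\varepsilon_j^2$. So $s$ is eventually always flagged, and the root plays the terminal son with frequency tending to 1. □

**Proof of (ii):** KL-UCB first plays each move once. At a later round $k$, it plays a move maximizing
$$U_i=\max\{y\ge\bar x_i:\ n_i\,\mathrm{kl}(\bar x_i,y)\le\ln k+3\ln\ln k\}.$$
On a Bernoulli bandit with means $v_i$ and best mean $v^*$, it plays a suboptimal move $i$ at most $(1+o(1))(\ln k)/\mathrm{kl}(v_i,v^*)$ times in expectation [10]. This is the Lai–Robbins bound. We break ties in a fixed order.

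Given a binary sequence $x$, run KL-UCB with five moves, using $x_j$ as the result of round $j$. Let $J$ be the set of rounds in which it does not play its first move. Whether $j\in J$ depends only on $x_1,\dots,x_{j-1}$. Put
$$\Lambda_n=\prod_{j\in J,\ j\le n}3^{\,1-2x_j},$$
and flag $(x_1,\dots,x_n)$ if $|\bar x_n-3/4|\le n^{-1/3}$ and $\Lambda_n\ge n^3$.

Our module is KL-UCB, with one change at nodes that have exactly two moves. Whenever the $n$-th play of move 1 leaves its results flagged, the module inserts $n$ plays of move 2 and hides them from KL-UCB.

If move 1 is i.i.d. with mean $3/4$, then $\mathbb E\Lambda_n=1$, so the flag has probability at most $n^{-3}$. For any other mean, this probability is exponentially small in $n$. The expected total number of inserted plays is therefore finite, and the Lai–Robbins bound is still attained.

Now let move 1 of the root lead to a max node $s$ with five terminal sons, of values $3/4,1/4,1/4,1/4,1/4$. Let move 2 lead to a terminal node of value $1/2$. If $s$ is visited finitely often, there is nothing to prove. Otherwise $J$ is exactly the set of rounds in which $s$ plays a bad move. We claim that each bad move has $n_i\sim(\ln k)/K$ almost surely, where $K=\mathrm{kl}(1/4,3/4)$.

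First, all moves are played infinitely often. Indeed, the index of an abandoned move tends to 1. But in infinitely many rounds the move played has count at least $k/6$, and so has index at most $3/4+o(1)$.

Next, a bad move is played only when $U_i\ge U_1\ge3/4-o(1)$. This gives $n_i\le(1+o(1))(\ln k)/K$. Hence $U_1\to3/4$, and for large $k$ the first move is played in some round between $k/2$ and $k$. In that round $U_i\le3/4+o(1)$, which gives the matching lower bound.

The results of bad moves satisfy $\mathbb E\ln3^{1-2x_j}=K$. By the law of large numbers, $\ln\Lambda_n=(4+o(1))\ln n$. Also $\bar x_n-3/4=O(\sqrt{(\ln n)/n})$. So all large $n$ are flagged, and move 2 has $\Omega(n^2)$ plays when move 1 has $n$. □

**Proof of (iii):** Some set of sequences has positive probability for the results of $G$ and is null for i.i.d. coins of mean $V$. Intersect it with the set of sequences whose average tends to $V$. It is then null for every i.i.d. law. By inner regularity, it contains a compact set $F$ of positive probability for $G$.

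Use the module of (i) with $\varepsilon_k=1/k$, but flag a move when its results form a prefix of an element of $F$. Since $F$ is closed and null, i.i.d. results eventually stop being flagged, and Eq. 1 holds. With positive probability, $G$ is flagged forever. The root then plays the terminal node with frequency tending to 1. □

**The growth of $L_h$ cannot be avoided.** Let the root have two sons: a terminal node of value $1/2$, and a complete $b$-ary tree of max nodes with $N=b^{d-1}$ leaves. Suppose that on the bandit $(1/2,1/4)$, the root module has $\sum_{k\le T}\Delta^2\le R$ with probability at least $1/2$, where $R\le N/32$ and $32R<T<\infty$.

If all $N$ leaves have value $1/4$, the root faces exactly this bandit. With probability at least $1/2$, at most $16R\le N/2$ simulations then enter the subtree. By averaging, there is a leaf such that, with probability at least $1/4$, this happens and the leaf is not visited.

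Raising that leaf to $3/4$ does not change the probability of this event, and on it the decision is now wrong. So modules whose guarantee holds on all bandits need $aL_d>b^{d-1}/32$ in order to fail with probability below $1/4$. A growth factor of order $b$ is thus necessary, as obtained in case (B).

**The order $b^2$ is necessary in case (A).** Let $L_1\ge\ln(4bT)$ be an integer, put $W=b(b-1)L_1$, and assume
$$bL_1\le L_2\le W/64-1,\qquad T>66\,b^2L_1.$$
For large $b$, this allows every ratio $L_2/L_1$ between $b$ and $b^2/65$. We construct modules that satisfy the guarantee in (A) on every $b$-armed Bernoulli bandit, with $a=83b$ and $m=b$. Their decision after $T$ simulations on a tree of depth 2 will have gap $1/4$ with probability at least $1/2$.

Successive elimination [7] with parameter $L$ cycles through the remaining moves. After pass $n$, it drops those whose mean is more than $2\sqrt{L/n}$ below the best mean. For $L\ge\ln(4bT)$, all means stay within $\sqrt{L/n}$ of their values except with probability $2bTe^{-2L}\le e^{-L}/2$. On this event a move is dropped once $n>16L/\Delta^2$, so $\sum\Delta^2\le17bL$. Nodes of height 1 run this module with $L=L_1$.

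The root first plays each move $66bL_1$ times, which adds at most $66bL_2$ to $\sum\Delta^2$. For each of its first $b-1$ moves, it subtracts the sum of the first $bL_1$ results from the sum of the last $bL_1$. Let $X$ be the total of these differences. If $X\ge W/8$, the root plays move $b$ forever. Otherwise it starts successive elimination with $L=L_2$.

On a stationary bandit, Hoeffding's inequality gives $P(X\ge W/8)\le e^{-W/64}\le e^{-L_2-1}$. The total failure probability is below $e^{-L_2}$, as required.

Now let move $b$ lead to a terminal node of value $1/2$. Let each other move lead to a max node with one terminal son of value $3/4$ and $b-1$ of value $1/4$. Such a node drops nothing in its first $bL_1$ rounds. Except with probability $e^{-L_1}/2$, it plays only its best move after round $65bL_1$.

If this holds at all these nodes, the signed sum of the terminal values behind $X$ equals $W(1/2-1/(2b))\ge W/4$. By the Azuma–Hoeffding inequality,
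$$P(X<W/8)\le(b-1)e^{-L_1}/2+e^{-W/64}<1/2.$$
So with probability at least $1/2$ the root commits to move $b$, whose gap is $1/4$. Since $T$ may be exponentially large in $L_1$, Eq. 3 fails for these ratios.

## 5 Conclusion

In finite acyclic games with coin-flip results, the non-stationarity of MCTS is controlled by the sum of the squared biases that a node receives. When this sum is finite, the node inherits all the almost sure properties of a stationary bandit. When it is small compared with the confidence parameter, the node inherits high-probability guarantees. This gives a general way of applying bandit analyses to MCTS, whose absence was noted in [2].

Square-summability is the exact frontier for deducing consistency from a bound on error probabilities. Optimal regret on bandits does not imply consistency, whereas plain consistency on bandits does once exploratory moves are randomly delayed.

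The main limitations are the following. Theorem 1 is asymptotic and does not cover UCT without the delay. Theorem 2 requires height-dependent parameters and loses a large constant factor per level, so its bounds are not meant as practical settings. Rules that share statistics between different positions, such as RAVE, are covered only through case (B). Games with cycles are not covered, since the proofs proceed by induction on the height.
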